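\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\bS}{\bar{S}}
\newcommand{\polar}{\operatorname{polar}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mix}{\operatorname{FastMix}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof of Linear Convergence for\\ Decentralized Exact PCA, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

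\begin{document}
\maketitle

\begin{abstract}
In decentralized principal component analysis (PCA), a network of agents computes the leading eigenspace of the average of their matrices.
The main theorem of Ye and Zhang on their algorithm \texttt{DeEPCA} says that this can be done at the linear rate of the power method, with a number of communication rounds per iteration that does not depend on the precision.
We give a short, self-contained proof, consisting of three elementary lemmas and one induction.
The theorem is false as printed, so the proof comes with three corrections, each backed by a counterexample.
Two concern the arguments of the logarithms in the iteration count.
The third is that, for $k\ge2$ components, the QR factor is replaced by the polar factor.
For $k=1$ the algorithm is unchanged.
We add no assumption, and we keep the rate, the three error bounds and the number of rounds per iteration, with their constants.
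\end{abstract}

\section{Introduction}

PCA is a basic tool of data analysis, and the data are often spread over many machines.
In the decentralized setting, $m$ agents sit at the vertices of a connected graph, and agent $j$ holds a matrix $A_j$.
By exchanging messages along edges, they must find the top-$k$ eigenspace of the positive semi-definite matrix
\[
A=\frac1m\sum_{j=1}^m A_j .
\]

The classical approach imitates the power method and approximates each product with $A$ by several rounds of gossip \citep{kempe,wai}.
To reach precision $\epsilon$ it uses on the order of $\log(1/\epsilon)$ rounds in every iteration, as does the recent accelerated method of \citet{aguie}.
To remove this factor, \citet{ye} combined the power method with gradient tracking \citep{qu}, and called the result \texttt{DeEPCA}.
Tracking has also been combined with Krasulina's method \citep{gang} and with Riemannian gradient descent \citep{chen}, which are different algorithms with different guarantees.

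The only argument we know for the main theorem on \texttt{DeEPCA} is the original one.\footnote{All statements and numbers quoted from \citet{ye} refer to the arXiv version of February 2021.}
It follows five averaged sequences through seven auxiliary lemmas, and it invokes a perturbation theorem for the QR decomposition.
It also has a gap.
Its Lemma~8 asserts that consecutive iterates are close once their column spaces have converged, but a QR basis can go on rotating inside a fixed subspace.
We show that this rotation does slow the algorithm down.
Removing it repairs the theorem and also makes the proof short.
Our contributions are the following.
\begin{enumerate}
\item We prove the convergence theorem (Theorem~\ref{thm:main}) for every $k$ when the agents orthonormalize with the polar factor, and for the unmodified algorithm when $k=1$.
The proof compares the agents with a single reference sequence and uses only textbook linear algebra.
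\item We show that the printed statement is false (Section~\ref{sec:counter}), so it cannot be proved verbatim.
For $k\ge2$, the unmodified algorithm has no linear rate that is determined by the parameters of the theorem.
Even for $k=1$, the printed iteration count fails for very accurate initial points and for very large networks.
\end{enumerate}

\section{Notation}

This section fixes the assumptions on the data and the network. They are those of \citet{ye}.

\subsection{Notation}

We write $\norm{\cdot}$ and $\ip{\cdot,\cdot}$ for the Frobenius norm and inner product, $\norm{\cdot}_2$ for the spectral norm, and $\sigma_{\min}$ for the least singular value.
The matrices $A_j\in\RR^{d\times d}$ satisfy $\norm{A_j}_2\le L$.
Only their average $A$ has to be symmetric positive semi-definite.
Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, and $[U\ V]$ is a corresponding orthogonal matrix of eigenvectors, with $U\in\RR^{d\times k}$.
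Put
\[
\Delta=\lambda_k-\lambda_{k+1}>0,\qquad \gamma=1-\frac{\Delta}{2\lambda_k},
\]
and note that $\Delta\le\lambda_k\le L$. A matrix $Q\in\RR^{d\times k}$ is \emph{orthonormal} if $Q^\top Q=I$.

\begin{definition}
For $X\in\RR^{d\times k}$ of rank $k$, the largest principal angle $\theta(X)=\theta_k(U,X)\in[0,\pi/2]$ is given by
\[
\tan\theta(X)=\max_{\norm{w}=1}\frac{\norm{V^\top Xw}}{\norm{U^\top Xw}} .
\]
\end{definition}

The angle depends only on the column space of $X$.
For orthonormal $Q$ we have $\cos\theta(Q)=\sigma_{\min}(U^\top Q)$ and $\sin\theta(Q)=\norm{V^\top Q}_2$.
Hence every unit vector $w$ satisfies
\begin{equation}\label{eq:power}
\norm{U^\top AQw}\ge\lambda_k\cos\theta(Q),\qquad
\norm{V^\top AQw}\le\lambda_{k+1}\sin\theta(Q).
\end{equation}

By the singular value decomposition, every $X\in\RR^{d\times k}$ can be written as $X=PH$ with $P$ orthonormal and $H$ symmetric positive semi-definite.
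We write $P=\polar(X)$.
This factor is unique if $X$ has rank $k$; otherwise any choice is allowed.

\subsection{Topology of Networks}

The network is described by a symmetric matrix $\Lb\in\RR^{m\times m}$ whose nonzero off-diagonal entries correspond to the edges.
We assume that $0\preceq\Lb\preceq I$ and that the all-ones vector spans the kernel of $I-\Lb$.
Let $\xi=\lambda_2(\Lb)<1$ be the second largest eigenvalue.

For a tuple $\Xb=(X_1,\dots,X_m)$ of $d\times k$ matrices, put
\[
\bar X=\frac1m\sum_j X_j,\qquad
\norm{\Xb}_m^2=\frac1m\sum_j\norm{X_j}^2,\qquad
(\Lb\Xb)_i=\sum_j\Lb_{ij}X_j .
\]
For a single matrix $Y$, the tuple $\Xb-Y$ has entries $X_j-Y$.
The accelerated gossip scheme of \citet{liu} uses $K\ge1$ rounds of communication to compute $\mix(\Xb,K)=\Xb^{(K)}$, where
\[
\Xb^{(-1)}=\Xb^{(0)}=\Xb,\qquad
\Xb^{(n+1)}=(1+\eta)\Lb\Xb^{(n)}-\eta\Xb^{(n-1)},\qquad
\eta=\frac{1-\sqrt{1-\xi^2}}{1+\sqrt{1-\xi^2}} .
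\]

\begin{proposition}\label{prop:mix}
$\mix$ preserves the mean, and
\[
\norm{\mix(\Xb,K)-\bar X}_m\le\rho\,\norm{\Xb-\bar X}_m,
\qquad\text{where }\rho=2e^{-K\sqrt{1-\xi}} .
\]
\end{proposition}

Bounds of this kind are standard \citep{liu,mudag}. Appendix~\ref{app:mix} verifies the constants used here.

\section{Decentralized Exact PCA}

Algorithm~\ref{alg:main} states the method with two rules for orthonormalization.
Under rule (Q) it is \texttt{DeEPCA} exactly as defined by \citet{ye}. Rule (P) is the correction.

\begin{algorithm}[ht]
\caption{\texttt{DeEPCA} with orthonormalization rule (Q) or (P)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an orthonormal $W^0\in\RR^{d\times k}$ and a number of rounds $K$.
\STATE Set $S_j^0=W_j^0=W^0$, and interpret $A_jW_j^{t-1}$ as $W^0$ when $t=0$.
\FOR{$t=0,1,2,\dots$}
\STATE $\Sb^{t+1}=\mix\big((S_j^t+A_jW_j^t-A_jW_j^{t-1})_{j=1}^m,\,K\big)$.
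\STATE Rule (Q): $W_j^{t+1}$ is the orthonormal QR factor of $S_j^{t+1}$, after negating each column that has a negative inner product with the same column of $W^0$.\\
Rule (P): $W_j^{t+1}=\polar(S_j^{t+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Idea}

With tracking, each step adds a disagreement proportional to $\rho\norm{\Wb^t-\Wb^{t-1}}_m$.
It is therefore not enough that the column spaces converge. The bases have to stop moving at the same rate.

QR bases do not.
Even if $W$ spans the same space as $U$, repeated QR steps turn its columns towards individual eigenvectors, at a speed set by the gaps \emph{among} $\lambda_1,\dots,\lambda_k$.
The proof of Lemma~8 of \citet{ye} misses this motion because it uses the inequality
\begin{equation}\label{eq:trace}
\tr M\ge k\,\sigma_{\min}(M)
\end{equation}
for a $k\times k$ matrix $M$ that is only known to have a positive diagonal.
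A plane rotation through an acute angle violates \eqref{eq:trace}.

The polar factor has no such motion.
If $W=UO$ with $O$ orthogonal, then $AW=W(W^\top AW)$ is already a polar decomposition, so $\polar(AW)=W$.
More generally, $M=W^\top\polar(AW)$ has real non-negative eigenvalues whenever $AW$ has full rank, and for such matrices \eqref{eq:trace} is true.
This observation is the key step of the proof (Lemma~\ref{lem:move}).

The change is cheap.
If $S=QR$, then $\polar(S)=Q\polar(R)$.
So rule (P) replaces the diagonal sign matrix of rule (Q) by a $k\times k$ orthogonal matrix, which takes $O(dk^2)$ local operations and no communication.
The polar factor has been used before, for example in the generalized power method of \citet{journee} and as a retraction by \citet{chen}.
The need to control rotations when averaging local bases is also familiar from \citet{charisopoulos}.

\subsection{Main Result}

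Throughout, we assume that $\tau_0=\tan\theta(W^0)$ is finite, and we set $\tau=\max\{1,\tau_0\}$.
The first statement gives the linear rate for the mean $\bS^t$ and for the disagreement between agents.

\begin{lemma}\label{lem:main}
Run Algorithm~\ref{alg:main} with rule (P) and any $k$, or with rule (Q) and $k=1$. If
\begin{equation}\label{eq:rho}
\rho\le\frac{\lambda_k\Delta\gamma^2}{192\sqrt k\,L^2(1+\tau_0)^4},
\end{equation}
then for all $t\ge0$ the matrix $\bS^t$ has rank $k$, and
\[
\tan\theta(\bS^t)\le\tau\gamma^t,\qquad
\norm{\Wb^t-\polar(\bS^t)}_m\le\frac{\Delta}{4L}\,\tau\gamma^t .
\]
\end{lemma}

The iteration and communication complexities follow directly.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:main} with rule (P) and any $k$, or with rule (Q) and $k=1$. Let
\[
K\ge K_0=\frac1{\sqrt{1-\xi}}\log\frac{384\sqrt k\,L^2(1+\tau_0)^4}{\lambda_k\Delta\gamma^2}.
\]
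Given $0<\epsilon<1$, put
\[
T=\frac{2\lambda_k}{\Delta}\max\left\{\log\frac{4\tau}{\epsilon},\
\log\frac{4\sqrt m\,\Delta\,\tau}{(\lambda_k+2L)\,\epsilon}\right\}.
\]
Then, for every integer $t\ge T$ and every agent $j$,
\begin{equation}\label{eq:goal}
\tan\theta(W_j^t)\le\epsilon,\qquad
\norm{W_j^t-\bar W^t}\le\frac\epsilon2,\qquad
\tan\theta(\bS^t)\le\frac\epsilon4 .
\end{equation}
In particular, $\lceil K_0\rceil\lceil T\rceil$ rounds of communication suffice.
\end{theorem}

\begin{remark}\label{rmk:compare}
Theorem~1 of \citet{ye} claims \eqref{eq:goal} for rule (Q) and all $k$ at time $T_*$ (the middle bound at time $T_*+1$), with total communication $K_*T_*$, where
\begin{align*}
K_*&=\frac1{\sqrt{1-\xi}}\log\frac{96k(\sqrt k+1)L(\lambda_k+2L)(1+\tau_0)^4}{\lambda_{k+1}\Delta\gamma^2},\\
T_*&=\frac{2\lambda_k}{\Delta}\max\left\{\log\frac{4\tau_0}{\epsilon},\
\log\frac{4(\lambda_k+2L)\,\tau_0}{\sqrt m\,\Delta\,\epsilon}\right\}.
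\end{align*}
Its hypothesis is printed as $K\le K_*$, an evident misprint for $K\ge K_*$.
Comparing factors shows that $K_0\le K_*$, so Theorem~\ref{thm:main} applies with the original number of rounds.
It departs from the printed claim in three ways.
\begin{enumerate}
\item[(a)] For $k\ge2$, rule (P) replaces rule (Q).
\item[(b)] In $T$, the number $\max\{1,\tau_0\}$ replaces $\tau_0$.
\item[(c)] In $T$, the fraction $(\lambda_k+2L)/(\sqrt m\,\Delta)$ is inverted. The last step of the original argument also needs it in the inverted form.
\end{enumerate}
Section~\ref{sec:counter} shows that none of the three can be dropped.
If $\tau_0\ge1$ and $\sqrt m\,\Delta\le\lambda_k+2L$, then $T\le T_*$, so the printed iteration count holds as well.
\end{remark}

\section{Convergence Analysis}

We now prove Lemma~\ref{lem:main} and Theorem~\ref{thm:main}.

\subsection{Local and Aggregate Variables}

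The tuples $\Wb^t$ and $\Sb^t$ collect the local variables $W_j^t$ and $S_j^t$.
The reference sequence is $Q^t=\polar(\bS^t)$, and we follow three numbers:
\[
\theta_t=\theta(Q^t),\qquad
\delta_t=\norm{\Wb^t-Q^t}_m,\qquad
e_t=\norm{\Sb^t-\bS^t}_m .
\]

\subsection{Sketch of Proof}

Like \citet{ye}, we treat $\bS^t$ as a noisy power iteration, and the estimate for its angle is that of \citet{hardt}.
A small $\delta_t$ makes the noise small, so the angle contracts.
A small $e_{t+1}$ makes $\delta_{t+1}$ small, because the polar factor is Lipschitz.
A small angle makes the basis nearly stationary, so $e_{t+2}$ is small.
The last step gains the factor $\rho$, which pays for the constants lost in the other two.

\subsection{Main Lemmas}\label{sec:lemmas}

Each of the three lemmas is proved in a few lines in Appendix~\ref{app:lemmas}.
The first is the usual bookkeeping for tracking \citep{qu,ye}.

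\begin{lemma}\label{lem:track}
Under either rule, $e_1\le\rho L\sqrt k$, and for all $t\ge0$,
\[
\norm{\bS^{t+1}-AQ^t}\le L\delta_t,\qquad
e_{t+2}\le\rho\big(e_{t+1}+L\norm{\Wb^{t+1}-\Wb^t}_m\big).
\]
\end{lemma}

The second is a weak form of a known perturbation bound \citep{li95,lisun}.
It does not require $Y$ to be close to $X$.
We can therefore work with mean squares over the agents, and this keeps $m$ out of $K_0$.

\begin{lemma}\label{lem:lip}
If $X,Y\in\RR^{d\times k}$ and $X$ has rank $k$, then
$\norm{\polar(X)-\polar(Y)}\le2\norm{X-Y}/\sigma_{\min}(X)$.
\end{lemma}

The third bounds the motion of the basis in one exact power step. Its analogue for the QR factor is false.

\begin{lemma}\label{lem:move}
If $Q$ is orthonormal and $\theta(Q)<\pi/2$, then
$\norm{\polar(AQ)-Q}\le2\sqrt k\,\sin\theta(Q)$.
\end{lemma}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:main} for rule (P)]
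Put
\[
\omega_t=\min\{1,\tau\gamma^t\},\qquad
c=\frac1{\sqrt{1+\tau^2}},\qquad
\sigma=\frac{c^2\lambda_k}2,\qquad
a=\frac{c\Delta}{4\tau L},\qquad
b=\frac{\sigma a}2 .
\]
Then $\omega_0=1$ and $\gamma\omega_t\le\omega_{t+1}\le\omega_t$. Also $a\le\Delta/(4L)\le1/4$ and $b\le L$.
Since $\tau/c^3\le2\sqrt2\,\tau^4\le3(1+\tau_0)^4$, condition \eqref{eq:rho} gives
\begin{equation}\label{eq:gain}
4\sqrt k\,L\rho\le\gamma^2b .
\end{equation}
It suffices to show, by induction on $t$, that $\bS^t$ has rank $k$ and
\begin{equation}\label{eq:ind}
\tan\theta_t\le\tau\gamma^t,\qquad
\delta_t\le a\,\omega_t,\qquad
e_{t+1}\le b\,\omega_{t+1}.
\end{equation}
For $t=0$ we have $\bS^0=Q^0=W^0$, $\delta_0=0$, and $e_1\le\rho L\sqrt k\le\gamma^2b\le b\omega_1$.
Now assume \eqref{eq:ind} up to time $t$. Then $\cos\theta_t\ge c$ and $\sin\theta_t\le\omega_t$.

\emph{The angle.}
By Lemma~\ref{lem:track}, the noise $N^t=\bS^{t+1}-AQ^t$ satisfies
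\begin{equation}\label{eq:noise}
\norm{N^t}\le La\,\omega_t\le\frac{\Delta\omega_t}{4\tau}\cos\theta_t .
\end{equation}
Combining this with \eqref{eq:power} and $\tau\ge1$, we get for every unit vector $w$
\begin{equation}\label{eq:blocks}
\norm{U^\top\bS^{t+1}w}\ge\Big(\lambda_k-\frac\Delta4\Big)\cos\theta_t,\qquad
\norm{V^\top\bS^{t+1}w}\le\Big(\lambda_{k+1}+\frac\Delta4\Big)\tau\gamma^t\cos\theta_t .
\end{equation}
Thus $\sigma_{\min}(\bS^{t+1})\ge\frac34c\lambda_k\ge\sigma$.
Since $\frac{\lambda_{k+1}+\Delta/4}{\lambda_k-\Delta/4}=1-\frac{\Delta/2}{\lambda_k-\Delta/4}\le\gamma$, we also have $\tan\theta_{t+1}\le\tau\gamma^{t+1}$.

\emph{The local bases.}
Lemma~\ref{lem:lip} with $X=\bS^{t+1}$ gives, for every $j$,
\begin{equation}\label{eq:local}
\norm{W_j^{t+1}-Q^{t+1}}\le\frac2\sigma\norm{S_j^{t+1}-\bS^{t+1}} .
\end{equation}
Hence $\delta_{t+1}\le2e_{t+1}/\sigma\le a\,\omega_{t+1}$.

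\emph{The tracking variables.}
By \eqref{eq:power}, $\sigma_{\min}(AQ^t)\ge\lambda_k\cos\theta_t$.
So Lemma~\ref{lem:lip} and \eqref{eq:noise} give $\norm{Q^{t+1}-\polar(AQ^t)}\le\omega_t/2$.
By Lemma~\ref{lem:move} and the triangle inequality,
\[
\norm{\Wb^{t+1}-\Wb^t}_m\le\delta_{t+1}+\frac{\omega_t}2+2\sqrt k\,\omega_t+\delta_t\le3\sqrt k\,\omega_t .
\]
Finally, Lemma~\ref{lem:track} and \eqref{eq:gain} give
\[
e_{t+2}\le\rho\big(b+3\sqrt k\,L\big)\omega_t\le4\sqrt k\,L\rho\,\omega_t\le\gamma^2b\,\omega_t\le b\,\omega_{t+2}. \qedhere
\]
\end{proof}

For $k=1$ the two rules differ only by a sign, and it remains to check that the sign does no harm.

\begin{proof}[Proof of Lemma~\ref{lem:main} for rule (Q) and $k=1$]
The induction above uses the rule only in \eqref{eq:local}.
That inequality remains true provided $\ip{\bS^{t+1},W^0}\ge\sigma$.
Indeed, if $\norm{S_j^{t+1}-\bS^{t+1}}<\sigma$, then $\ip{S_j^{t+1},W^0}>0$ and the two rules agree.
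Otherwise the right side of \eqref{eq:local} is at least $2$, while the left side is at most $2$.

To bound the inner product, choose the sign of the vector $U$ so that $U^\top W^0>0$.
By \eqref{eq:noise}, applied successively for $s=0,\dots,t$, we have $U^\top\bS^{s+1}=\nu_s\,U^\top Q^s>0$ with $\nu_s\ge\lambda_1-\Delta/4$.
Let $\Lambda=V^\top AV$ and $v_s=V^\top Q^s/(U^\top Q^s)$. Then
\[
v_{s+1}=\frac{\Lambda v_s+n_s}{\nu_s},\qquad
n_s=\frac{V^\top N^s}{\cos\theta_s},\qquad
\norm{n_s}\le\frac{\Delta}{4\tau}.
\]
Since $\frac{\lambda_2}{3\tau}+\frac{\Delta}{4\tau}=\frac{\lambda_1-\Delta/4}{3\tau}$, it follows inductively that $v_s$ is within distance $\frac1{3\tau}$ of a positive multiple of $\Lambda^sv_0$ for all $s\le t+1$.
As $\Lambda\succeq0$ and $\norm{v_0}=\tau_0\le\tau$, this gives $\ip{v_{t+1},v_0}\ge-\frac13$. Therefore
\[
\ip{\bS^{t+1},W^0}=(U^\top\bS^{t+1})(U^\top W^0)\big(1+\ip{v_{t+1},v_0}\big)
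\ge\tfrac34c\lambda_1\cdot c\cdot\tfrac23=\sigma. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis $K\ge K_0$ is equivalent to \eqref{eq:rho}, so Lemma~\ref{lem:main} applies.
Let $t\ge T$. Since $\gamma^t\le e^{-t\Delta/(2\lambda_k)}$ and $\lambda_k+2L\le4L$,
\[
\tan\theta(\bS^t)\le\tau\gamma^t\le\frac\epsilon4,\qquad
\max_j\norm{W_j^t-Q^t}\le\sqrt m\,\delta_t\le\frac{\sqrt m\,\Delta\,\tau\gamma^t}{\lambda_k+2L}\le\frac\epsilon4 .
\]
Averaging gives $\norm{\bar W^t-Q^t}\le\epsilon/4$, and so $\norm{W_j^t-\bar W^t}\le\epsilon/2$.
Moreover, $\sin\theta(W_j^t)=\norm{V^\top W_j^t}_2\le\sin\theta_t+\epsilon/4\le\epsilon/2$.
As $\epsilon<1$, this implies $\tan\theta(W_j^t)\le\epsilon$.
\end{proof}

\begin{remark}
One can also keep the printed count $T_*$ and pay for (b) and (c) in $K$ instead.
Suppose that $\tau_0>0$ and $K\ge K_0+(1-\xi)^{-1/2}\log(\sqrt m/\min\{1,\tau_0\})$.
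Replace $\tau\gamma^t$ by $\tau_0\gamma^t$ throughout the induction, and divide $a$ and $b$ by $\sqrt m$.
Then \eqref{eq:gain} holds with the extra factor $\omega_0=\min\{1,\tau_0\}$ on the right.
This gives the base case, and the inductive step is unchanged.
Now $\sqrt m\,\delta_t\le\tau_0\gamma^t$, so \eqref{eq:goal} holds as soon as $\tau_0\gamma^t\le\epsilon/4$, and in particular for all integers $t\ge\max\{0,T_*\}$.
\end{remark}

\section{Counterexamples}\label{sec:counter}

We give one example for each correction in Remark~\ref{rmk:compare}.
In all of them the local matrices are symmetric positive definite.

\paragraph{Setting.}
The first two examples have $m=2$, $L=2$, a parameter $0<\alpha\le1/30$, and
\[
\Lb=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad
A_{1,2}=\begin{pmatrix}1+2\alpha&0&\pm\alpha\\0&1&0\\\pm\alpha&0&1/2\end{pmatrix}.
\]
Fix any $K\ge4$; this covers every $K\ge K_0$.
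Here $\mix$ multiplies deviations from the mean by a scalar $\mu$, and Appendix~\ref{app:mix} shows that $0<\mu\le\rho\le1/5$.

Under rule (Q), the first columns of the iterates evolve independently of the other columns.
Let the first column of $W^0$ be $(x_0,y_0,0)$ with $x_0\ge y_0\ge0$.
We claim that the first columns of $W_{1,2}^t$ have the form $(x_t,y_t,\pm z_t)$ with $x_t\ge\max\{y_t,|z_t|\}$ and $y_t\ge0$.
In particular $x_t>1/2$.
Suppose this holds up to time $t$, and put $g_t=\alpha x_t+z_t/2$ and $h_0=g_{-1}=0$.
Then the first columns of $S_{1,2}^{t+1}$ are
\begin{equation}\label{eq:rec}
\big((1+2\alpha)x_t+\alpha z_t,\ y_t,\ \pm h_{t+1}\big),
\qquad h_{t+1}=\mu(h_t+g_t-g_{t-1}).
\end{equation}
Since $|g_s|\le1$ for all $s\le t$ and $\mu\le1/5$, the recursion keeps $|h_{t+1}|\le1/2$.
The first entry in \eqref{eq:rec} lies between $(1+\alpha)x_t$ and $(1+3\alpha)x_t$, so it is the largest in absolute value.
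The two vectors have the same norm, which is at most $2$, and both have a positive inner product with $(x_0,y_0,0)$.
Rule (Q) therefore divides them by this norm.
This proves the claim, and it also shows that
\begin{equation}\label{eq:ratio}
|h_t|\le2|z_t|,\qquad
(1+3\alpha)^{-t}\,\frac{y_0}{x_0}\le\frac{y_t}{x_t}\le(1+\alpha)^{-t}\,\frac{y_0}{x_0}.
\end{equation}

\paragraph{(a) Rule (Q) fails for $k\ge2$.}
Take $k=2$, and let $W^0$ have the columns $(1,1,0)/\sqrt2$ and $(1,-1,\sqrt2)/2$.
Then $\lambda_k=1$, $\lambda_{k+1}=1/2$ and $\tau_0=1$, whatever the value of $\alpha$.

\begin{proposition}\label{prop:slow}
In this instance, if rule (Q) gives $\tan\theta(W_1^t)=O(\beta^t)$ for some $0<\beta<1$, then $\beta\ge(1+3\alpha)^{-2}$.
\end{proposition}

\begin{proof}
Since $|z_t|\le\sin\theta(W_1^t)$, both $z_t$ and $h_t$ are $O(\beta^t)$.
By \eqref{eq:rec} so is $g_t-g_{t-1}$, and hence so is $x_t-x_{t-1}$.
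By \eqref{eq:ratio}, $y_t\to0$, so $x_t\to1$.
Summing the increments gives $1-x_t=O(\beta^t)$.
On the other hand, \eqref{eq:ratio} gives
$2(1-x_t)\ge1-x_t^2\ge y_t^2\ge\frac14(1+3\alpha)^{-2t}$.
\end{proof}

Either of the counts $T_*$ and $T$ would give $\beta=e^{-1/4}<0.78$, whereas $(1+3\alpha)^{-2}>0.82$.
As $\alpha\to0$, the lower bound tends to $1$ while every parameter in the theorem stays fixed.
So no change of constants in $K_*$ or $T_*$ can save the claim.
For $k>2$, append an identity block of size $k-2$ to $A_1$, $A_2$ and $W^0$.

\paragraph{(b) The count fails as $\tau_0\to0$.}
Take $k=1$, so that $U=(1,0,0)$, and first let $W^0=U$.
Then $y_t=0$ for all $t$, and $z_1\neq0$ because $h_1=\mu\alpha$.
Suppose that $t$ were the last index with $z_t\ne0$.
Then $h_{t+1}=h_{t+2}=0$, and \eqref{eq:rec} gives $g_t=g_{t+1}=\alpha$.
Hence $|z_t|=2\alpha(1-x_t)\le2\alpha z_t^2$, which is impossible.
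So $z_t\neq0$ for arbitrarily large $t$.

Fix such a $t$.
The iterate $W_1^t$ depends continuously on $W^0$ near $U$, because the first entries in \eqref{eq:rec} exceed $1/2$.
Thus $\tan\theta(W_1^t)$ stays bounded away from $0$ as $W^0\to U$.
But $T_*$, with or without correction (c), depends on $\tau_0$ and $\epsilon$ only through their ratio.
It would therefore give $\tan\theta(W_1^t)=O(\tau_0)$, a contradiction.

\paragraph{(c) The count fails as $m\to\infty$.}
There are a constant $\kappa>0$ and arbitrarily large $3$-regular graphs whose adjacency matrix $G$ has second eigenvalue at most $3-\kappa$ \citep{hoory}.
Take $\Lb=(I+G/3)/2$, $k=1$ and $W^0=(1,1)/\sqrt2$.
At most $3\sqrt m$ agents lie within distance $\frac12\log_2m$ of agent $1$.
Give these agents the $2\times2$ identity matrix, and give all others $\mathrm{diag}(2,1)$.
Then $L=2$, $\tau_0=1$, $\xi\le1-\kappa/6$, $\lambda_2=1$, and $\lambda_1\to2$ as $m\to\infty$.
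So for $\epsilon=1/2$, both $K_*$ and $T_*$ stay bounded.

However, as long as $Kt\le\frac12\log_2m$, agent $1$ computes exactly what it would compute if every $A_j$ were the identity.
Hence $W_1^t=W^0$ and $\tan\theta(W_1^t)=1>\epsilon$.
The total communication must therefore grow like $\log m$, as it does in Theorem~\ref{thm:main}.

\section{Conclusion}

Subspace tracking needs bases that come to rest as fast as their column spaces do.
The polar factor has this property, and with it the guarantee claimed for \texttt{DeEPCA} follows from one induction on three numbers.
With the iteration count corrected, the guarantee also holds for the original QR rule when $k=1$.
For that rule it fails for every $k\ge2$.

\appendix

\section{Proof of Lemmas in Section~\ref{sec:lemmas}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:track}}

The first input to $\mix$ is $(A_jW^0)_j$, and $\mix$ preserves means.
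So the updates telescope to $\bS^{t+1}=\frac1m\sum_jA_jW_j^t$.
Thus $\bS^{t+1}-AQ^t=\frac1m\sum_jA_j(W_j^t-Q^t)$, which has norm at most $L\delta_t$ by Cauchy--Schwarz.

Subtracting the mean from a tuple is an orthogonal projection, so it does not increase $\norm{\cdot}_m$.
The input that produces $\Sb^1$ has norm at most $L\sqrt k$.
The input that produces $\Sb^{t+2}$ is $\Sb^{t+1}$ plus a tuple of norm at most $L\norm{\Wb^{t+1}-\Wb^t}_m$.
The bounds on $e_1$ and $e_{t+2}$ now follow from Proposition~\ref{prop:mix}. \qed

\subsection{Proof of Lemma~\ref{lem:lip}}

Let $X=PH$ and $Y=P'H'$ be polar decompositions, and put $D=P-P'$.
Since $H$ is symmetric and $D^\top D=2I-P^\top P'-P'^\top P$,
\[
\ip{X,D}=\tr\big(H(I-P^\top P')\big)=\tfrac12\tr(HD^\top D)\ge\tfrac12\sigma_{\min}(X)\norm{D}^2 .
\]
In the same way, $\ip{Y,-D}\ge0$.
Adding the two gives $\frac12\sigma_{\min}(X)\norm D^2\le\ip{X-Y,D}\le\norm{X-Y}\norm D$. \qed

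\subsection{Proof of Lemma~\ref{lem:move}}

Write $\theta=\theta(Q)$, and let $AQ=PH$ be the polar decomposition.
By \eqref{eq:power}, $H$ is invertible and $\theta(P)\le\theta$.
Let $M=Q^\top P$. From $M=(Q^\top U)(U^\top P)+(Q^\top V)(V^\top P)$ we get
\[
\sigma_{\min}(M)\ge\cos^2\theta-\sin^2\theta=1-2\sin^2\theta .
\]
Also $M=(Q^\top AQ)H^{-1}$ is similar to $H^{-1/2}(Q^\top AQ)H^{-1/2}\succeq0$, so its eigenvalues are real and non-negative.
Every eigenvalue of $M$ has modulus at least $\sigma_{\min}(M)$, so \eqref{eq:trace} holds.
Hence $\norm{P-Q}^2=2k-2\tr M\le4k\sin^2\theta$. \qed

\section{Proof of Proposition~\ref{prop:mix}}\label{app:mix}

We have $\mix(\Xb,K)=p_K(\Lb)\Xb$, where $p_{-1}=p_0=1$ and $p_{n+1}(x)=(1+\eta)xp_n(x)-\eta p_{n-1}(x)$.
Since $p_K(1)=1$, the mean is preserved.
It remains to show that $|p_K|\le\rho$ on $[0,\xi]$.
If $\xi=0$, then $\eta=0$ and $p_K(0)=0$.

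Otherwise, define $u>0$ by $\cosh u=1/\xi$, and put $r=e^{-u}$.
Then $\eta=r^2$ and $(1+\eta)\xi=2r$.
For $0<\varphi\le\pi/2$, solving the recurrence gives
\[
p_K(\xi\cos\varphi)=r^K\Big(\cos K\varphi-\tan\frac\varphi2\,\sin K\varphi+(1-r)\frac{\sin K\varphi}{\sin\varphi}\Big).
\]
Hence, on $[0,\xi]$,
\[
|p_K|\le(\sqrt2+Ku)\,e^{-Ku}\le2e^{-Ku/\sqrt2}\le2e^{-K\sqrt{1-\xi}} .
\]
The second inequality holds because $(\sqrt2+s)e^{-(1-1/\sqrt2)s}$ is largest at $s=2$, where it is less than $1.91$.
The third holds because $1-\xi=1-1/\cosh u\le u^2/2$.
Letting $\varphi\to0$ also gives $p_K(\xi)=r^K(1+K(1-r))>0$, which is the scalar $\mu$ of Section~\ref{sec:counter}. \qed

\end{document}
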